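# A Short Proof of the Optimality of the Mildest Punishment under Limited Observations and a Large Benefit-to-Cost Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*— A reputation system must decide how quickly it forgives a free-rider. Xu and van der Schaar studied this question in a binary-reputation model where each user observes $M$ other users. Their main result is that, for $M=0$ and $M=1$, the mildest punishment maximizes the equilibrium fraction of good users once the benefit-to-cost ratio $\gamma$ is large. Their argument for $M=1$ approximates the users' decision thresholds and then bounds the root of a quadratic from both sides. We replace it with one pointwise comparison of the dynamics, which needs only a change of variable and Bernoulli's inequality. The comparison uses the exact thresholds and covers every finite $M$. If $\gamma\ge M+2$ and the discount factor exceeds $1/\gamma$, then the mildest punishment has an equilibrium that lies above every equilibrium of every harsher punishment. This equilibrium is stable in the sense that the drift points toward it from both sides, and for $M\le1$ it also meets the original derivative criterion. The optimal values for $M=0$ and $M=1$ follow from linear equations. The constant $M+2$ is the smallest that works for all such discount factors.**

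## I. Introduction

File-sharing networks and question-and-answer sites depend on users who help strangers at a cost to themselves. A social norm encourages such help by attaching a reputation to each user and withholding service from those whose reputation is bad. Norms of this kind come from the theory of random matching games [1][2], where randomization has been used to tune the severity of punishment [3]. Their design for online communities is studied in [4]. A separate literature considers players who learn about the population from a small sample [5][6].

Xu and van der Schaar [7] study norm design when beliefs come from a sample of size $M$. Some users then always deviate, and a harsher punishment has two opposite effects: fewer good users lose their reputation, and fewer bad users regain it. The main result of [7] (Propositions 7 and 9) is that the second effect wins when $M\in\{0,1\}$ and the benefit-to-cost ratio $\gamma$ is large. For larger $M$, optimality is supported there by simulation. Our numbering and comments refer to the arXiv version of [7], and we know of no other proof of its result.

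The case $M=0$ is a direct calculation, so the difficulty lies in $M=1$. There, [7] replaces the decision thresholds by large-$\gamma$ approximations and shows that the resulting quadratic is convex. It bounds the root by a chord and by a tangent, maximizes the upper bound over the punishment, and observes that the two bounds meet at the maximizer. None of these steps is needed if one compares the dynamics instead of locating their rest points. Ordering equilibria by ordering the functions that define them is a standard idea of comparative statics, developed by Milgrom and Roberts [8]. What we add is the observation that the required order appears once the drift is divided by the probability of forgiveness. Our contributions are the following.

- We give a short proof that the mildest punishment is optimal whenever $\gamma\ge M+2$ and a positive equilibrium is possible at all (Proposition 3). If there are several stable equilibria, a punishment is judged by its best one, as in [7]. For $M\ge2$, stability means a sign change of the drift.
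- We recover the optimal designs of [7] for $M=0$ and $M=1$ under the stability criterion used there (Propositions 4 and 5). For $M=1$, "large $\gamma$" becomes $\gamma\ge3$ and the optimal value becomes exact.
- We show that for each $\gamma$ with $1<\gamma<M+2$, the mildest punishment is not optimal when users are sufficiently patient (Proposition 6).

Section II recalls the model. Section III derives the thresholds and the dynamics, so that no result of [7] is assumed. Section IV solves the design problem, and Section V concludes.

## II. System Model

The model is that of [7].

### A. Setup

A unit mass of users interacts in discrete time with discount factor $\beta\in(0,1)$. In every period each user makes one request and, by uniform random matching, receives one. Serving a request costs the provider $c>0$ and gives the requester $b>c$. We write

$$\gamma=\frac bc,\qquad k=\frac{1-\beta}{\beta},\qquad r=\frac{k}{\gamma-1}.$$

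Note that $r<1$ if and only if $\beta\gamma>1$.

### B. Punishment adjustable social norm

Every user is labeled good or bad, and the norm asks providers to serve exactly the good requesters. A provider's label can change only when its requester is good. In that case a refusal makes it bad. Serving keeps a good provider good, and makes a bad provider good with probability $\alpha\in[0,1]$. The designer chooses $\alpha$, and $\alpha=1$ is the *mildest punishment*.

### C. Belief heterogeneity

The *social reputation* $s\in[0,1]$ is the fraction of good users. Each user samples $M\ge0$ labels. If $m$ of them are good, its belief $\rho$ about $s$ has the $\mathrm{Beta}(m+1,M-m+1)$ density

$$f_m(\rho)=(M+1)\binom Mm\rho^m(1-\rho)^{M-m},\qquad 0\le\rho\le1. \tag{1}$$

Beliefs in the population therefore have density and distribution function

$$f(\rho\mid s)=\sum_{m=0}^M\binom Mm s^m(1-s)^{M-m}f_m(\rho),\qquad F(t\mid s)=\int_0^t f(\rho\mid s)\,d\rho, \tag{2}$$

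with $F(t\mid s)=1$ for $t\ge1$. For each $t>0$, $F(t\mid s)$ is a polynomial in $s$ that is positive on $[0,1]$.

## III. System Dynamics and Equilibrium

### A. User's decision problem

As in [7], a user with belief $\rho$ expects each partner to be good with probability $\rho$, good providers to comply, and bad providers to refuse. It compares serving with refusing in the current period, and values the future as though it will comply from then on. Serving a bad requester brings no gain, so only good requesters matter. The following thresholds are those of [7, Proposition 2].

**Proposition 1**: Facing a good requester, a good provider serves if and only if $\rho\ge\rho_G$, and a bad provider serves if and only if $\rho\ge\rho_B$, where

$$\rho_G=\frac{k}{\gamma-\alpha},\qquad \rho_B=\frac r\alpha\quad(\rho_B=\infty\text{ if }\alpha=0). \tag{3}$$

**Proof**: Let $V_1$ and $V_0$ be the values of a good and a bad label under compliance, and let $D=V_1-V_0$. Then

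$$V_1=\rho(b-c)+\beta V_1,\qquad V_0=-\rho c+\beta(V_0+\alpha\rho D).$$

Subtracting gives $\beta D=\rho b/(k+\alpha\rho)$. A good provider serves when $\beta D\ge c$, and a bad one when $\alpha\beta D\ge c$. These two conditions rearrange to (3). ■

### B. Dynamics and equilibrium

A provider meets a good requester with probability $s$. The one-period change in the social reputation, or *drift*, is thus $\Delta_\alpha(s)=s\,g_\alpha(s)$, where

$$g_\alpha(s)=\underbrace{\alpha(1-s)\bigl(1-F(\rho_B\mid s)\bigr)}_{\text{reputations regained}}-\underbrace{s\,F(\rho_G\mid s)}_{\text{reputations lost}}. \tag{4}$$

At $\alpha=1$ both thresholds equal $r$, so

$$g_1(s)=1-s-F(r\mid s). \tag{5}$$

**Definition 1**: An *equilibrium* is a zero of $\Delta_\alpha$ in $[0,1]$. An equilibrium $s\in(0,1)$ is *stable* if $\Delta_\alpha$ is positive just to its left and negative just to its right. It is *strictly stable* if $\Delta_\alpha'(s)=s\,g_\alpha'(s)<0$, which is the criterion of [7].

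If $\alpha\le r$, then $\rho_B\ge1$, the first term of (4) vanishes, and $0$ is the only equilibrium. When $\beta\gamma\le1$ this happens for every $\alpha$, and there is nothing to design.

**Proposition 2**: If $g_\alpha$ is positive somewhere on $[0,1]$, there is a stable equilibrium that exceeds every point of $[0,1]$ at which $g_\alpha$ is positive.

**Proof**: The polynomial $g_\alpha$ is negative at $1$, so it has finitely many zeros. At $\sup\{s\in[0,1]:g_\alpha(s)>0\}$ it therefore passes from positive to negative. ■

## IV. Optimal Punishment Design

The designer maximizes $s$ over all pairs $(\alpha,s)$ in which $s$ is a stable equilibrium under $\alpha$. The next proposition is the main result.

**Proposition 3**: Let $M\ge0$, $\gamma\ge M+2$ and $\beta\gamma>1$. Under $\alpha=1$ there is a stable equilibrium $s^*\in(0,1)$ that is strictly larger than every equilibrium under every $\alpha<1$. Hence $\alpha=1$ is the unique optimal punishment.

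**Proof**: Since $r<1$, we have $g_1(0)=1-F(r\mid0)>0$. Let $s^*$ be the stable equilibrium that Proposition 2 gives for $g_1$.

Fix $\alpha<1$ and write $\rho_G=\lambda r$, where $\lambda=(\gamma-1)/(\gamma-\alpha)\in(0,1)$. Because $\gamma-\alpha>M+1$, Bernoulli's inequality gives

$$\lambda^{M+1}=\Bigl(1-\frac{1-\alpha}{\gamma-\alpha}\Bigr)^{M+1}\ge1-\frac{(M+1)(1-\alpha)}{\gamma-\alpha}>\alpha. \tag{6}$$

For $x\in[0,1]$ we have $1-\lambda x\ge1-x$, so (1) and (2) give $f(\lambda x\mid s)\ge\lambda^Mf(x\mid s)$. Therefore

$$F(\rho_G\mid s)=\lambda\int_0^r f(\lambda x\mid s)\,dx\ge\lambda^{M+1}F(r\mid s)>\alpha F(r\mid s). \tag{7}$$

Inserting (7) and $\rho_B\ge r$ into (4), we obtain

$$g_\alpha(s)<\alpha\,g_1(s)\qquad\text{for }0<s\le1. \tag{8}$$

At a positive equilibrium $s$ under $\alpha$, the left side is zero. Thus $g_1(s)>0$, and so $s<s^*$. ■

In words, lowering the probability of forgiveness from $1$ to $\alpha$ multiplies the flow from bad to good by at most $\alpha$, but multiplies the flow from good to bad by more than $\alpha$.

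The proposition bounds all competing equilibria, stable or not. To obtain the statements of [7], it remains to compute the optimum and check that it is strictly stable.

### A. Example 1: $M=0$ (constant belief distribution)

Here $g_1(s)=1-r-s$, so for $\gamma\ge2$ the optimum is $1-r$. The statement in [7] also covers $\gamma<2$. For completeness we include its direct calculation, which works for every $\gamma$.

**Proposition 4**: Let $M=0$ and $\beta\gamma>1$. The unique optimal punishment is $\alpha^*=\min\{(\gamma+r)/2,\,1\}$. The optimal equilibrium is strictly stable and equals

$$s^*=\begin{cases}\dfrac{(\gamma-r)^2}{(\gamma-r)^2+4k},&\text{if }\gamma+r<2,\\[2mm] 1-r,&\text{if }\gamma+r\ge2.\end{cases} \tag{9}$$

**Proof**: Only $\alpha>r$ can give a positive equilibrium. Since $F(t\mid s)=t$ on $[0,1]$, we then have $g_\alpha(s)=(\alpha-r)(1-s)-ks/(\gamma-\alpha)$. This function has negative slope, and its root satisfies

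$$\frac{s}{1-s}=\frac{(\alpha-r)(\gamma-\alpha)}{k}.$$

The right side is a concave parabola in $\alpha$ with vertex at $(\gamma+r)/2>r$. Its maximum on $(r,1]$ is at $\alpha^*$, and substitution gives (9). ■

### B. Example 2: $M=1$ (linear belief distribution)

**Proposition 5**: Let $M=1$, $\gamma\ge3$ and $\beta\gamma>1$. The unique optimal punishment is $\alpha^*=1$. The optimal equilibrium is strictly stable and equals

$$s^*=\frac{(1-r)^2}{(1-r)^2+r^2},\qquad r=\frac{1-\beta}{\beta(\gamma-1)}. \tag{10}$$

**Proof**: Optimality is Proposition 3. Since $F(r\mid s)=sr^2+(1-s)(2r-r^2)$, equation (5) reads $g_1(s)=(1-s)(1-r)^2-sr^2$. This function has negative slope and root (10). ■

**Remark**: Equation (40) of [7] is (10) with $k/\gamma$ in place of $r$, because [7] passes to the approximate thresholds $\rho_G=k/\gamma$ and $\rho_B=k/(\alpha\gamma)$. Our proof gives that version too. For $\gamma>k$, replace $r$ by $k/\gamma$ and take $\lambda=1$, so that $\lambda^{M+1}>\alpha$ is immediate.

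The convexity argument of [7], on the other hand, depends on the approximation. With the exact thresholds and fixed $\alpha>0$ and $\beta$, the coefficient of $s^2$ in $g_\alpha$ is

$$2\bigl[\rho_G(1-\rho_G)-\alpha\rho_B(1-\rho_B)\bigr]=\frac{2k(1-\alpha)(k-\alpha)}{\alpha\gamma^2}+O(\gamma^{-3})$$

as $\gamma\to\infty$. It is negative for all large $\gamma$ when $k<\alpha<1$.

### C. Sharpness of the condition on $\gamma$

The proof of the result of [7] is now complete. We add that the constant in Proposition 3 cannot be lowered.

**Proposition 6**: Let $M\ge0$ and $1<\gamma<M+2$. There is an $\alpha<1$ which, for all $\beta$ close enough to $1$, has a stable equilibrium above every equilibrium of the mildest punishment.

**Proof**: Let $\lambda=(\gamma-1)/(\gamma-\alpha)$ as before. As a function of $\alpha$, the difference $\alpha-\lambda^{M+1}$ vanishes at $1$ and has derivative $1-(M+1)/(\gamma-1)<0$ there. We can therefore fix $\alpha\in(0,1)$ with $\alpha>\lambda^{M+1}$.

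Recall that $f_m$ is the density of the $(m+1)$-th smallest of $M+1$ independent uniform variables on $[0,1]$. Its distribution function is thus at least $t^{M+1}$, with equality for $m=M$. Moreover $f_m\le M+1$, and the terms with $m<M$ have total weight at most $M(1-s)$ in (2). Hence, for $0\le t\le1$,

$$t^{M+1}\le F(t\mid s)\le t^{M+1}+M(M+1)(1-s)\,t. \tag{11}$$

By (5) and (11), every equilibrium of the mildest punishment is at most $s_0=1-r^{M+1}$ once $r<1$. As $\beta\to1$ we have $r\to0$, and (11) gives

$$\frac{g_\alpha(s_0)}{r^{M+1}}=\alpha\bigl(1-F(r/\alpha\mid s_0)\bigr)-s_0\,\frac{F(\lambda r\mid s_0)}{r^{M+1}}\;\longrightarrow\;\alpha-\lambda^{M+1}>0.$$

For $\beta$ close to $1$, Proposition 2 then provides a stable equilibrium above $s_0$. ■

## V. Conclusions

In the model of [7], the optimality of the mildest punishment for $\gamma\ge M+2$ and $\beta\gamma>1$ follows from the single inequality $g_\alpha<\alpha g_1$. No equilibrium has to be computed or estimated to prove it, which is why one argument serves for every sample size. When $\gamma<M+2$, a harsher punishment is better for sufficiently patient users. We have determined the optimal punishment in that range only for $M=0$.

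## References

[1] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, 59(1):63-80, 1992.

[2] M. Okuno-Fujiwara and A. Postlewaite, "Social norms and random matching games," *Games and Economic Behavior*, 9(1):79-109, 1995.

[3] G. Ellison, "Cooperation in the prisoner's dilemma with anonymous random matching," *Review of Economic Studies*, 61(3):567-588, 1994.

[4] Y. Zhang, J. Park, and M. van der Schaar, "Social norms for online communities," arXiv:1101.0272, 2011.

[5] D. Oyama, W. H. Sandholm, and O. Tercieux, "Sampling best response dynamics and deterministic equilibrium selection," *Theoretical Economics*, 10(1):243-281, 2015.

[6] Y. Salant and J. Cherry, "Statistical inference in games," *Econometrica*, 88(4):1725-1752, 2020.

[7] J. Xu and M. van der Schaar, "Social norm design for information exchange systems with limited observations," arXiv:1201.2918, 2012. Journal version: *IEEE Journal on Selected Areas in Communications*, 30(11):2126-2135, 2012.

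[8] P. Milgrom and J. Roberts, "Comparing equilibria," *American Economic Review*, 84(3):441-459, 1994.
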